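# A Prior-Interval Approach for Query-Optimal Exact Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract*—Exact samplers turn evaluations of an unnormalized density into independent draws from it. When evaluations are costly, a basic question is how many of them are needed for $N$ draws. The classical squeeze method uses order $N^{d/(d+s)}$ evaluations for an $s$-smooth density in $d$ dimensions, and order $N^{1/3}$ for a log-concave density on the line. In this paper, we show that these rates can be beaten, and we determine the optimal ones. Our sampler attaches a prior interval to every quantity that it might query, and calls the oracle with a probability controlled by the width of that interval. For densities bounded away from zero, we prove that the optimal number of evaluations is $\Theta(N^{d/(d+2s)})$ if $s>d/2$ and $\Theta(N^{1-s/d})$ if $s<d/2$. At $s=d/2$ it is $\sqrt N$ up to a logarithmic factor. We also find the dependence on the minimum of the density. For log-concave densities on the line, the answer is $\Theta(N^{1/5})$. The lower bounds hold for all algorithms, even those allowed a total variation error of $1/2$.

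## I. INTRODUCTION

Exact sampling from a black-box density [1][2] is a basic step in simulation and Bayesian computation. The sampler can evaluate a function $f\ge0$ at points of its choice, and must output $N$ independent draws from the density proportional to $f$. One evaluation may require a pass over a data set or a run of a physical model. The objective is therefore to make as few evaluations, or queries, as possible.

Rejection samplers decide on one proposal at a time. The adaptive samplers of [3][4] query $f$ at every point that they output. For $s$-Hölder densities bounded away from zero, with $s\le1$, the sampler of [4] rejects only $O(n^{1-s/d}\log^2n)$ of its $n$ proposals, which is nearly optimal within that family. The squeeze method [1][5] needs fewer queries, because it accepts without a query every proposal that falls under a known lower envelope. Envelopes built from $M$ queries leave a gap of order $M^{-s/d}$, and balancing $M$ against $NM^{-s/d}$ gives $N^{d/(d+s)}$ queries. For log-concave densities on the line the corresponding order is $N^{1/3}$, the growth reported by Gilks and Wild [6]. Lower bounds against arbitrary algorithms are known for a single draw [7][8][9]. For $N$ draws, to our knowledge, the squeeze rates are the best available, and the optimal order has been open even for Lipschitz densities on an interval.

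In this paper, we determine this order by means of a new algorithm, called Exact Sampling with Prior Intervals (ES-PI). Table I summarizes the results. The key idea comes from the work of Song and Xu on contextual bandits [10]. Their learner sends each query together with an interval for the unknown value and pays a price that grows with the width of the interval. As its partition is refined, the queries become more numerous but cheaper. In [10] the price is a modeling assumption. Here it is the probability that the oracle has to be called, and we derive it: a Poisson count whose mean lies in $[a,b]$ can be drawn exactly while querying the mean with probability at most $\sqrt b-\sqrt a$.

**TABLE I.** Order of the number of queries for $N$ exact draws.

| Target | Squeeze samplers | Optimal (this paper) |
|---|---|---|
| Bounded below, $s>d/2$ | $N^{d/(d+s)}$ | $N^{d/(d+2s)}$ |
| Bounded below, $s=d/2$ | $N^{2/3}$ | $N^{1/2}$, up to $\log^{3/2}N$ |
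| Bounded below, $s<d/2$ | $N^{d/(d+s)}$ | $N^{1-s/d}$ |
| Allowed to vanish | $N^{d/(d+s)}$ | $N^{d/(d+s)}$ |
| Log-concave on $\mathbb R$ | $N^{1/3}$ | $N^{1/5}$ |

To use this price, our algorithm writes $f$ as a coarse interpolant plus local corrections on finer and finer partitions. Smoothness gives a prior interval for each correction. A known part of the coarse interpolant, called a cushion, is then moved into every correction. This leaves $b-a$ unchanged and reduces $\sqrt b-\sqrt a$. Each piece generates its own Poisson process, and the processes are merged and shuffled.

Several of our tools are classical. Splitting a family of laws along a common minorant underlies Nummelin's construction [11] and the multigamma coupler [12]. Telescoping over resolutions is the principle of multilevel Monte Carlo [13]. Hiding an error in the fluctuations of a shuffled batch also occurs, with approximate output, in sample amplification [14]. Our lower bound uses the usual hypercube of bumps [15]. Its exponent $d/(d+2s)$ is the one suggested by Bakhvalov's bound for randomized integration [16], but that bound does not give $1-s/d$.

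Section II states the problem. Section III presents ES-PI, and Section IV proves the upper and lower bounds. Section V treats log-concave targets, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

A target is a function $f\ge0$ on a subset of $\mathbb R^d$ with $0<\int f<\infty$. Let $P_f$ be the law with density $f/\int f$. The sampler knows a class $\mathcal F$ that contains $f$, but does not know $\int f$. It queries values of $f$ at adaptively chosen points, stops almost surely, and outputs $(X_1,\dots,X_N)$. As usual, real arithmetic and random numbers are free.

A sampler is **$\eta$-accurate** if, for every $f\in\mathcal F$, the law of its output is within total variation distance $\eta$ of $P_f^{\otimes N}$. It is **exact** if $\eta=0$.

A **squeeze sampler** is a special exact sampler that works in trials. Before each trial it may make any queries. It then chooses envelopes $0\le\underline f\le\overline f$ that bracket every member of $\mathcal F$ consistent with the replies so far, and draws $(X,H)$ uniformly under the graph of $\overline f$. If $H\le\underline f(X)$, it outputs $X$. Otherwise it queries $f(X)$ and outputs $X$ if $H\le f(X)$.

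### B. Query Complexity

Let $Q$ be the number of queries made. The query complexity is
$$\mathcal Q_\eta(N,\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathbb E_fQ,\tag{1}$$
where the infimum is over all $\eta$-accurate samplers. Clearly $\mathcal Q_{1/2}\le\mathcal Q_0$.

For $s>0$ put $\ell=\lceil s\rceil-1$. For $\rho\in[0,1]$, the class $\mathcal H(s,L,\rho)$ consists of the functions on $[0,1]^d$ that satisfy the following assumption.

**Assumption 1.** *We have $f\ge\rho$ and $\int f\ge1$. The partial derivatives of $f$ of orders $0,\dots,\ell$ are bounded by $L$, and each derivative $g$ of order $\ell$ satisfies*
$$|g(x)-g(x')|\le L\|x-x'\|^{s-\ell}.\tag{2}$$

We call $\rho$ the floor. Our bounds are stated in terms of
$$R(N,\rho)=\Big(\frac N{\bar\rho}\Big)^{\frac d{d+2s}}+N(N\bar\rho)^{-\frac sd},\qquad \bar\rho=\max\{\rho,\,N^{-\frac s{s+d}}\}.\tag{3}$$
For $\rho\le N^{-s/(s+d)}$, both terms equal $N^{d/(d+s)}$. For fixed $\rho>0$, they give the rates in the first three rows of Table I.

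## III. THE ALGORITHM

### A. Useful Notions

**Poisson Process.** For integrable $g\ge0$, the process $\mathrm{PP}(g)$ consists of a Poisson number of points, with mean $\int g$, drawn independently from $P_g$. We use two standard facts [17][18].

- *Superposition.* The union of independent processes $\mathrm{PP}(g_i)$ is $\mathrm{PP}(\sum_ig_i)$.
- *Thinning.* If $0\le g\le\overline g$, keeping each point $x$ of $\mathrm{PP}(\overline g)$ independently with probability $g(x)/\overline g(x)$ gives $\mathrm{PP}(g)$. For a known $\overline g$, this takes $\int\overline g$ evaluations of $g$ on average.

**Partition.** Let $\Omega$ be a cube of volume $|\Omega|$. Level $j$ divides it into $2^{jd}$ congruent cells. In each cell we place a regular tensor grid of $D=(\ell+1)^d$ nodes. The grid includes the corners if $\ell\ge1$ and is the center if $\ell=0$. On each cell, $f_j$ denotes the polynomial of degree at most $\ell$ in each variable that interpolates $f$ at the nodes.

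**Atom.** The atoms of a cell are the $D$ Bernstein polynomials
$$\psi(t)=\prod_{i=1}^d\binom{\ell}{n_i}t_i^{n_i}(1-t_i)^{\ell-n_i},\qquad n_i\in\{0,\dots,\ell\},$$
in the local coordinates $t\in[0,1]^d$ of the cell, extended by zero. The set $\Psi_j$ of level-$j$ atoms has $D2^{jd}$ members. They are nonnegative, sum to one on $\Omega$, and each has integral $v_j=|\Omega|2^{-jd}/D$. They form a basis on each cell, so
$$f_j-f_{j-1}=\sum_{\psi\in\Psi_j}z_\psi\psi.\tag{4}$$
A coefficient $z_\psi$ can be computed with $2D$ queries, at the nodes of its cell and of the parent cell.

**Prior Information.** The algorithm is given levels $j_0\le J$, a floor $\rho>0$, and radii $\epsilon_{j_0},\dots,\epsilon_J>0$. This information is *valid* if $f\ge\rho$ on $\Omega$ and
$$\|f-f_j\|_\infty\le\epsilon_j\quad(j_0\le j\le J),\qquad |z_\psi|\le\epsilon_j\quad(\psi\in\Psi_j,\ j_0<j\le J),\tag{5}$$
$$\epsilon_J+\sum_{j=j_0}^J\epsilon_j\le\rho/2.\tag{6}$$

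**Cushion.** For $j_0<j\le J$, let the weights $w_j$ be proportional to $(\epsilon_j2^{jd/2})^{2/3}$ and sum to one. The cushion of level $j$ is $\beta_j=\epsilon_j+\rho w_j/2$. Define
$$f^{\rm base}=f_{j_0}-\sum_{j=j_0+1}^J\beta_j-\epsilon_J,\qquad f^{\rm rem}=f-f_J+\epsilon_J.$$
By (4), and because the atoms of a level sum to one,
$$f=f^{\rm base}+\sum_{j=j_0+1}^J\sum_{\psi\in\Psi_j}(\beta_j+z_\psi)\psi+f^{\rm rem}.\tag{7}$$
In $\mathrm{PP}(\lambda f)$, the atom $\psi\in\Psi_j$ contributes a Poisson count with mean $\theta_\psi=\lambda v_j(\beta_j+z_\psi)$. The prior interval for this mean is
$$[a_j,b_j]=[\lambda v_j(\beta_j-\epsilon_j),\ \lambda v_j(\beta_j+\epsilon_j)].\tag{8}$$

**Query Probability.** Write $p_\theta(n)=e^{-\theta}\theta^n/n!$. For $0<a<b$, define
$$\underline p_{a,b}(n)=\min\{p_a(n),p_b(n)\},\qquad \tau(a,b)=1-\sum_{n\ge0}\underline p_{a,b}(n).\tag{9}$$

### B. The Algorithm

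Algorithm 1 generates $\mathrm{PP}(\lambda f)$ on $\Omega$. Every step uses fresh random numbers.

---
**Algorithm 1** One run of ES-PI

1. Query the nodes of level $j_0$. Generate $\mathrm{PP}(\lambda f^{\rm base})$, whose intensity is now known.
2. **For** $j=j_0+1,\dots,J$ and each $\psi\in\Psi_j$:
   - Draw a bit $q_\psi$ that equals $1$ with probability $\tau_j=\tau(a_j,b_j)$.
   - **If** $q_\psi=0$, draw $n_\psi$ from $\underline p_{a_j,b_j}/(1-\tau_j)$. No query is made.
   - **If** $q_\psi=1$, compute $\theta_\psi$ with $2D$ queries and draw $n_\psi$ from $(p_{\theta_\psi}-\underline p_{a_j,b_j})/\tau_j$.
   - Generate $n_\psi$ independent points from the density $\psi/v_j$.
3. Generate $\mathrm{PP}(\lambda f^{\rm rem})$ by thinning from the constant intensity $2\lambda\epsilon_J$.
4. **Return** the union of all generated points.
---

**From a Process to $N$ Draws.** Suppose that a bound $\int f\ge Z_0>0$ is known. ES-PI sets $\lambda=2N/Z_0$ and generates independent copies of $\mathrm{PP}(\lambda f)$ until one has at least $N$ points. It shuffles that copy uniformly and outputs the first $N$ points.

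**Low Floor.** Under Assumption 1, if $\rho<\lambda^{-s/(s+d)}$, a run of ES-PI uses the classical squeeze in place of Algorithm 1. It takes the least $j$ with $2^j\ge\lambda^{1/(s+d)}$ and queries the nodes of level $j$. It generates $\mathrm{PP}(\lambda(f_j-\epsilon_j)_+)$ directly, and handles $f-(f_j-\epsilon_j)_+\in[0,2\epsilon_j]$ by thinning.

## IV. QUERY COST ANALYSIS

The analysis uses the following notions, defined for $\lambda\ge1$ and $\lambda^{-s/(s+d)}\le\rho\le1$.

- **Critical scales.** Let $h_1=(\rho/\lambda)^{1/(d+2s)}$ and $h_2=(\lambda\rho)^{-1/d}$. The lower bound on $\rho$ is equivalent to $h_1^s\le\rho$. Hence $\lambda\rho h_1^d=\rho^2h_1^{-2s}\ge1$, and
$$h_2\le h_1\le\rho^{1/s}.\tag{10}$$
- **Cost of a scale.** Let $W(h)=\sqrt{\lambda/\rho}\;h^{s-d/2}$. Then
$$W(h_1)=h_1^{-d},\qquad W(h_2)=\lambda h_2^s,\qquad W(h_1)+W(h_2)=R(\lambda,\rho).\tag{11}$$

We begin with the price of a prior interval.

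**Lemma 1.** *If $0<a<b$ and $\theta\in[a,b]$, then $p_\theta\ge\underline p_{a,b}$. Moreover, $\tau(a,b)\le\sqrt b-\sqrt a$.*

*Proof.* The function $\theta\mapsto\ln p_\theta(n)$ is concave, so its minimum on $[a,b]$ is at an endpoint. This proves the first claim. For the second, the Cauchy–Schwarz inequality gives
$$e^{-(\sqrt b-\sqrt a)^2}=\Big(\sum_n\sqrt{p_a(n)p_b(n)}\Big)^2\le\Big(\sum_n\min\{p_a,p_b\}\Big)\Big(\sum_n\max\{p_a,p_b\}\Big)=1-\tau^2.$$
Now use $1-e^{-x}\le x$. $\square$

**Lemma 2.** *(a) With valid prior information, Algorithm 1 returns $\mathrm{PP}(\lambda f)$ on $\Omega$. Up to a factor depending only on $D$, its expected number of queries is at most*
$$2^{j_0d}+\sqrt{\frac{\lambda|\Omega|}\rho}\,\Big(\sum_{j=j_0+1}^J(\epsilon_j2^{jd/2})^{2/3}\Big)^{3/2}+\lambda|\Omega|\epsilon_J.\tag{12}$$
*(b) The conversion to $N$ draws is exact, and its expected cost is at most twice that of one process.*

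*Proof.* (a) By (5) and (6),
$$f^{\rm base}\ge\rho-\epsilon_{j_0}-\sum_{j=j_0+1}^J\epsilon_j-\rho/2-\epsilon_J\ge0.$$
Also $0\le f^{\rm rem}\le2\epsilon_J$ and $\theta_\psi\in[a_j,b_j]$, where $a_j=\lambda v_j\rho w_j/2>0$.

By Lemma 1, both laws in step 2 are probability distributions. Their mixture with weights $1-\tau_j$ and $\tau_j$ is $p_{\theta_\psi}$. Thus the atom $\psi$ produces $\mathrm{PP}(\lambda(\beta_j+z_\psi)\psi)$. For fixed $f$ the replies are deterministic, so the pieces are independent. Superposition and (7) show that their union is $\mathrm{PP}(\lambda f)$.

Step 1 makes at most $D2^{j_0d}$ queries. Step 3 makes $D+1$ queries for each of $2\lambda|\Omega|\epsilon_J$ proposals on average. For step 2, Lemma 1 gives
$$\tau_j\le\frac{b_j-a_j}{2\sqrt{a_j}}=\epsilon_j\sqrt{\frac{2\lambda v_j}{\rho w_j}}.$$
The expected cost of level $j$ is therefore at most
$$2D\cdot D2^{jd}\tau_j\le2D\sqrt{\frac{2D\lambda|\Omega|}\rho}\;\frac{\epsilon_j2^{jd/2}}{\sqrt{w_j}}.$$
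Substituting the weights and summing over $j$ gives (12).

(b) Given their number, the shuffled points of $\mathrm{PP}(\lambda f)$ are independent with law $P_f$. This proves exactness. The number of points is Poisson with mean $\mu\ge2N$. By Chebyshev's inequality, it is at most $N-1$ with probability at most $\mu/(\mu/2+1)^2\le1/2$. Hence the $t$-th copy is needed with probability at most $2^{1-t}$, and this event is independent of the cost of that copy. $\square$

**Lemma 3.** *Under Assumption 1, (5) holds with $\epsilon_j=\Gamma2^{-js}$ for a constant $\Gamma=\Gamma(s,d,L)$.*

*Proof.* On a level-$j$ cell, (2) shows that $f$ is within $O(2^{-js})$ of its Taylor polynomial of degree $\ell$. Interpolation reproduces this polynomial, and its operator norm for the supremum norm is the same on every cell. Thus $\|f-f_j\|_\infty=O(2^{-js})$, and so $\|f_j-f_{j-1}\|_\infty=O(2^{-js})$. In local coordinates, $f_j-f_{j-1}$ lies in a fixed $D$-dimensional space. By equivalence of norms, its coefficients are $O(2^{-js})$ as well. $\square$

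These lemmas yield the upper bound.

**Theorem 1.** *ES-PI is exact on $\mathcal H(s,L,\rho)$, and it shows that*
$$\mathcal Q_0(N,\mathcal H(s,L,\rho))=\begin{cases}O(R(N,\rho)),&s\ne d/2,\\ O(R(N,\rho)\log^{3/2}(2N)),&s=d/2.\end{cases}$$
*For every real $\lambda\ge1$, the same bounds with $\lambda$ in place of $N$ hold for generating $\mathrm{PP}(\lambda f)$. The constants depend only on $s,d,L$.*

*Proof.* Since $R(2N,\rho)\le2R(N,\rho)$, Lemma 2(b) with $Z_0=1$ reduces the theorem to the statement about $\mathrm{PP}(\lambda f)$. Take $\epsilon_j$ from Lemma 3. If $\rho<\lambda^{-s/(s+d)}$, the low-floor rule is exact by superposition and costs $O(2^{jd}+\lambda2^{-js})=O(\lambda^{d/(s+d)})$, as required.

Otherwise, fix $c_1\in(0,1]$ such that $\Gamma c_1^s\big(1+(1-2^{-s})^{-1}\big)\le1/2$. Let $j_0$ and $J$ be the least integers with
$$2^{-j_0}\le c_1h_1,\qquad 2^{-J}\le c_1h_2.$$
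By (10), $0\le j_0\le J$ and $\epsilon_{j_0}\le\Gamma c_1^s\rho$, so (6) holds.

We now bound the three terms of (12). By (11), the first is $O(W(h_1))$ and the third is $O(W(h_2))$. The second equals
$$\Gamma\Big(\sum_{j=j_0+1}^JW(2^{-j})^{2/3}\Big)^{3/2}.$$
If $s\ne d/2$, the sum is geometric with ratio different from one, and this term is $O(W(h_1)+W(h_2))$. If $s=d/2$, then $W$ is constant and the sum has $O(\log(2\lambda))$ terms. The claim follows from (11). $\square$

Within a run, the query points do not depend on $f$, so they can be evaluated in parallel. Also, $N$ need not be known in advance. Generating $2^i$ draws in epoch $i$ gives an infinite exact stream. The cost bounds of the epochs grow geometrically, so the first $N$ draws obey Theorem 1 for every $N$.

We next turn to lower bounds. The output of a correct sampler must be correlated with the local features of $f$, and it can be correlated only with features that were queried.

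**Lemma 4.** *Let $f_\sigma$, $\sigma\in\{-1,1\}^M$, be targets with laws $P_\sigma$. Let $E_i^+,E_i^-$, $1\le i\le M$, be disjoint sets, and put $E_i=E_i^+\cup E_i^-$. Suppose that the reply to a query in $E_i$ depends on $\sigma$ only through $\sigma_i$, and that other replies do not depend on $\sigma$. Suppose also that, for an odd integer $r\ge1$ and a number $\delta>0$ with $5760/M\le\delta^2r\le1$,*
$$NP_\sigma(E_i)\ge80r,\qquad \sigma_i\big(P_\sigma(E_i^+)-P_\sigma(E_i^-)\big)\ge\delta P_\sigma(E_i)\tag{13}$$
*for all $\sigma$ and $i$. Then every $1/2$-accurate sampler has $\mathbb EQ\ge M\delta\sqrt r/96$ on some $f_\sigma$.*

*Proof.* Put $\gamma=\delta\sqrt r/3$, so that $\gamma^2M\ge640$. Call $E_i$ full if it contains at least $r$ outputs. In that case, let $T_i=1$ if most of the first $r$ of them lie in $E_i^+$, and $T_i=-1$ otherwise. If $E_i$ is not full, let $T_i=0$. Define $Y=\sum_i\sigma_iT_i$.

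First let the outputs have law $P_\sigma^{\otimes N}$. By Chebyshev's inequality, $E_i$ fails to be full with probability at most $4/(NP_\sigma(E_i))\le1/20$. By Markov's inequality, at least $M/2$ sets are full with probability at least $9/10$.

Condition on which set $E_i$, if any, contains each output. The $T_i$ are then independent. For a full set, $\sigma_iT_i$ is the majority of $r=2k+1$ independent signs with a common mean of at least $\delta$. Let $\Phi(t)$ be the mean of the majority when each sign has mean $t$. Then $\Phi(0)=0$, and $\Phi'(t)$ is $r$ times the probability that $2k$ signs are tied:
$$\Phi'(t)=r\binom{2k}k4^{-k}(1-t^2)^k\ge0.$$
We have $\binom{2k}k4^{-k}\ge(2r)^{-1/2}$. For $0\le t\le\delta$, we also have $(1-t^2)^k\ge1-k\delta^2\ge1/2$. Hence $\Phi(\delta)\ge\gamma$.

When at least $M/2$ sets are full, $Y$ thus has conditional mean at least $\gamma M/2$ and conditional variance at most $M$. Therefore
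$$P_\sigma^{\otimes N}\{Y<\gamma M/4\}\le\frac1{10}+\frac{16}{\gamma^2M}\le\frac18.$$
It follows that a $1/2$-accurate sampler satisfies $\Pr\{Y\ge\gamma M/4\}\ge3/8$ for every $\sigma$.

Now run the sampler with a uniformly random $\sigma$, and condition on its random numbers and all replies. This fixes every $T_i$, while the signs of the unqueried sets remain independent and uniform. Their contribution $Y'$ to $Y$ has $\mathbb E(Y')^2\le M$, so
$$\Pr\{Y'\ge\gamma M/8\}\le\frac{64}{\gamma^2M}\le\frac1{10}.$$
Since $Y\le Q+Y'$, we obtain $\Pr\{Q\ge\gamma M/8\}\ge3/8-1/10>1/4$. Thus $\mathbb EQ\ge\gamma M/32$ on average over $\sigma$. $\square$

All our lower bounds use one construction. Fix a nonzero smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $G=(0,1/4)^d$, and let $\iota$ be a reflection with $\iota(G)\cap G=\emptyset$. Let $f_*$ be a target with $f_*\circ\iota=f_*$ on $G$.

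When $1/(4h)$ is an integer, cut $G$ into $M=(4h)^{-d}$ open cubes $E_i^+$ of side $h$, and put $E_i^-=\iota(E_i^+)$. Let $\phi_i$ be $\phi$ rescaled to $E_i^+$, and define
$$f_\sigma=f_*+\epsilon\sum_{i=1}^M\sigma_i(\phi_i-\phi_i\circ\iota),\qquad\sigma\in\{-1,0,1\}^M.\tag{14}$$
These functions all have the same integral. They satisfy the condition on replies in Lemma 4, even if a query also returns derivatives.

**Lemma 5.** *Let $N^{-s/(s+d)}\le\rho\le1$ and $K\ge1$. Suppose that $\rho/K\le f_*\le K\rho$ on $G$ and that $\int f_*\le K$. Suppose also that $\mathcal F$ contains the functions (14) whenever $0<\epsilon\le\min\{\rho,h^s\}/K$. Then, for $N\ge N_0$:*

*(a) $\mathcal Q_{1/2}(N,\mathcal F)\ge cR(N,\rho)$.*

*(b) Every squeeze sampler for $\mathcal F$ has $\mathbb EQ\ge cN^{d/(d+s)}$ on $f_*$.*

*Here $c>0$ and $N_0$ depend only on $s,d,K$.*

*Proof.* (a) Take $\lambda=N$ in the critical scales. Let $u=h_1$ if $s\ge d/2$ and $u=h_2$ otherwise, so that $W(u)\ge R(N,\rho)/2$. Since $u\le N^{-1/(d+2s)}$, for large $N$ there is an admissible $h\in[80K^2u,160K^2u]$. Put $\epsilon=u^s/K$, which is allowed by (10).

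Let $\nu=N\rho u^d\ge1$, and let $r$ be the largest odd integer not exceeding $\nu$. Then $r\ge\nu/3$, and
$$NP_\sigma(E_i)\ge2N\rho h^d/K^2\ge80r.$$
The integrals of $f_\sigma$ over $E_i^+$ and $E_i^-$ differ by $2\sigma_i\epsilon h^d\int\phi$, and their sum is at most $2K\rho h^d$. Hence (13) holds with $\delta=\epsilon(\int\phi)/(K\rho)$. Moreover,
$$\delta^2r\le Nu^{2s+d}/\rho\le1,\qquad \delta^2r=\Theta(Nu^{2s+d}/\rho),\qquad M=\Theta(u^{-d}).$$

Thus $M\delta^2r=\Theta(Nu^{2s}/\rho)$. The quantity $Nu^{2s}/\rho$ is at least $N^{d/(d+2s)}$ if $s\ge d/2$, and at least $N^{1-2s/d}$ if $s<d/2$. So $M\delta^2r\ge5760$ for large $N$. Lemma 4 now gives $\mathbb EQ=\Omega(M\delta\sqrt r)=\Omega(W(u))$.

(b) Take $u=N^{-1/(s+d)}$, $\epsilon=u^s/K$, and an admissible $h\in[u,2u]$. Consider a trial preceded by fewer than $M/2$ queries. For each unqueried $E_i$, the function (14) with $\sigma_i=-1$ and all other entries zero is consistent with the replies. Hence $\underline f\le f_*-\epsilon\phi_i$ on $E_i^+$, and $\int(f_*-\underline f)=\Omega(\epsilon)$.

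Given the past and that this trial produces an output, $(X,H)$ is uniform under the graph of $f_*$. The trial therefore makes a query with conditional probability $\Omega(\epsilon)$. Summing over such trials gives $\mathbb EQ\ge\Omega(\epsilon N)\Pr\{Q<M/2\}$. Also $\mathbb EQ\ge(M/2)\Pr\{Q\ge M/2\}$. Both $\epsilon N$ and $M$ have order $N^{d/(d+s)}$. $\square$

**Theorem 2.** *There are constants $L_0,N_0,c>0$, depending only on $s$ and $d$, such that*
$$\mathcal Q_{1/2}(N,\mathcal H(s,L,\rho))\ge cR(N,\rho)$$
*for all $L\ge L_0$, $N\ge N_0$ and $\rho\in[0,1]$. On the same classes, every squeeze sampler needs at least $cN^{d/(d+s)}$ expected queries in the worst case.*

*Proof.* Replacing $\rho$ by $\bar\rho$ shrinks the class and leaves $R$ unchanged, so assume $\rho=\bar\rho$. Fix a smooth $g\ge0$ on $[0,1]$ that vanishes on $[0,1/2]$ and has integral one. Take
$$f_*(x)=2\rho+g(x_1),\qquad \iota(x)=(1/2-x_1,x_2,\dots,x_d),\qquad K=3.$$

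If $\epsilon\le\min\{\rho,h^s\}$, then $f_\sigma\ge\rho$ and $\int f_\sigma\ge1$. The bumps have disjoint supports, so the derivatives of $f_\sigma-f_*$ of order $k\le\ell+1$ are $O(h^{s-k})$. Those of order at most $\ell$ are therefore bounded. Those of order $\ell$ have increments of order at most
$$h^{s-\ell}\min\{1,\|x-x'\|/h\}\le\|x-x'\|^{s-\ell}.$$
Thus Assumption 1 holds for $L\ge L_0(s,d)$, and Lemma 5 applies. $\square$

By Theorems 1 and 2, ES-PI is order-optimal for every $s\ne d/2$, uniformly in the floor. For every fixed $\rho>0$ and every $s$, it improves on all squeeze samplers by a power of $N$.

## V. LOG-CONCAVE TARGETS

A log-concave target may have kinks, may jump to zero, and need not have a floor. For $A\ge e$, let $\mathcal L(A)$ be the class of log-concave functions on $\mathbb R$ with
$$f(0)=1,\qquad f(x)\le Ae^{-|x|},\qquad \textstyle\int f\ge1/A.$$
These conditions only fix the location and scale. For example, $\mathcal L(e)$ contains every log-concave density with mode $0$ and $f(0)=1$ [1, Ch. VII]. The prior intervals will now be learned from earlier replies. Constants in Lemma 6 and Theorem 3 depend only on $A$.

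**Lemma 6.** *If $f$ is log-concave on $[0,1]$ and $1\le f\le A$, then for every $\mu>0$, $\mathrm{PP}(\mu f)$ can be generated with $O(1+\mu^{1/5})$ expected queries.*

*Proof.* Consider the blocks $[y,2y]$, where $y\in\{1/4,1/8,\dots\}$ and $\mu y\ge1$, and their mirror images about $1/2$. The rest of $[0,1]$ has length at most $4/\mu$, so thinning handles it with $O(1)$ queries. It suffices to handle the block $[y,2y]$ with $O((\mu y)^{1/5})$ queries, since these bounds sum geometrically.

Let $m=\lceil C(\mu y)^{1/5}\rceil$ for a large constant $C\ge2$, and let $h=y/m$. Query the points $x_i=y+ih$ for $-1\le i\le m+1$. They are at distance at least $y/2$ from both ends of $[0,1]$. The convex function $V=-\ln f$ has oscillation at most $\ln A$, so its slopes between these points are bounded in absolute value by $S=2(\ln A)/y$.

Let $t_i=(V(x_{i+1})-V(x_i))/h$. On the cell $[x_i,x_{i+1}]$, $0\le i<m$, convexity gives $V'\in[t_{i-1},t_{i+1}]$ almost everywhere. Also, $f$ varies by at most $ASh$ on the cell. Since $f'=-V'f$, the oscillation of $f'$ on the cell is at most the known number
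$$\Delta_i=A(t_{i+1}-t_{i-1}+S^2h).$$
By telescoping, and because $Sh=2(\ln A)/m$, for large $C$ we have
$$\sum_i\Delta_i\le A(4S+S^2y)=O(1/y),\qquad \Delta_ih\le A(2Sh+S^2h^2)\le1/4.\tag{15}$$

Run Algorithm 1 on each cell with $d=\ell=1$, $\rho=1$, $j_0=0$, $\epsilon_j=\Delta_ih2^{-j}$, and the least $J\ge0$ with $2^J\ge\sqrt{\mu h}$. We check that this information is valid. On the cell, $f$ is a linear function plus a $\Delta_i$-Lipschitz function, so $\|f-f_j\|_\infty\le\epsilon_j/2$. Each level-$j$ coefficient is the value of $f-f_{j-1}$ at a node, so its absolute value is at most $\epsilon_{j-1}/2=\epsilon_j$. This proves (5), and (6) follows from (15).

By Lemma 2(a), the cell costs $O(1+\Delta_ih^{3/2}\sqrt\mu)$. By (15), the block costs
$$O\big(m+\sqrt{\mu y}\,m^{-3/2}\big)=O((\mu y)^{1/5}).\qquad\square$$

**Theorem 3.** *Both $\mathcal Q_0(N,\mathcal L(A))$ and $\mathcal Q_{1/2}(N,\mathcal L(A))$ are $\Theta(N^{1/5})$. Every squeeze sampler for $\mathcal L(A)$ needs $\Omega(N^{1/3})$ expected queries in the worst case.*

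*Proof.* Let $\lambda=2AN$. By Lemma 2(b) and symmetry, it suffices to generate $\mathrm{PP}(\lambda f)$ on $[0,\infty)$.

Let $k_0=\lceil\log_2\lambda\rceil$. For $0\le k\le k_0$, the set $\{f\ge2^{-k}\}$ is an interval that contains $0$ and lies within distance $\ln(2^kA)$ of it. Let $x_k$ be the largest multiple of $1/\lambda$ in this interval. Bisection finds all the $x_k$ with $O(\log^2\lambda)$ queries.

On $I_0=[0,x_0]$, and on each nondegenerate $I_k=[x_{k-1}+1/\lambda,x_k]$, we have $1\le2^kf\le A$. After rescaling, Lemma 6 applies to $I_k$ with $\mu_k\le\lambda2^{-k}\ln(2^kA)$. The total cost is $O(\sum_k(1+\mu_k^{1/5}))=O(\lambda^{1/5})$.

What remains consists of at most $k_0+1$ gaps of length $1/\lambda$, where $f\le A$, and a tail, where $f\le\min\{1/\lambda,Ae^{-x}\}$. Thinning handles these with $O(\log\lambda)$ queries. This proves the upper bound.

For the lower bounds, take $f_*(x)=(1-x^2)_+$ and $\iota(x)=-x$. If $\epsilon\|\phi''\|_\infty\le2h^2$, then $f_\sigma$ is concave on $[-1,1]$. It agrees with $f_*$ near $0$ and for $|x|\ge1/4$. Hence it is log-concave, has maximum $1$ at $0$, has integral $4/3$, and belongs to $\mathcal L(A)$. Apply Lemma 5 with $d=1$, $s=2$, $\rho=1$ and a large constant $K$. $\square$

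Finally, consider the class studied for a single draw in [7][8]. For $\kappa>1$, let $\mathcal G(d,\kappa)$ consist of the functions $e^{-V}$ on $\mathbb R^d$ with $V(0)=0$, $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$.

**Theorem 4.** *Fix $d$ and $\kappa>1$, and let $\alpha=\max\{d/(d+4),\,1-2/d\}$. If $d\ne4$, both $\mathcal Q_0(N,\mathcal G(d,\kappa))$ and $\mathcal Q_{1/2}(N,\mathcal G(d,\kappa))$ are $\Theta(N^\alpha)$. If $d=4$, the same holds up to a factor $O(\log^{3/2}N)$ in the upper bound.*

*Proof.* Since $\int f\ge(2\pi/\kappa)^{d/2}$, it suffices to generate $\mathrm{PP}(\lambda f)$ with $\lambda=\Theta(N)$. For $\xi\in\mathbb Z^d$, let $\lambda_\xi$ be the maximum of $\lambda e^{-\|x\|^2/2}$ on the cube $\xi+[0,1]^d$. This number bounds $\lambda f$ on the cube. If $\lambda_\xi<1$, thinning handles the cube at expected cost $\lambda_\xi\le\lambda_\xi^\alpha$.

Otherwise, cut the cube into subcubes of side $1/k_\xi$, where $k_\xi=1+\|\xi\|_1$. On the cube, $\|\nabla V\|\le\kappa\sqrt d\,k_\xi$. Query the lowest corner $y$ of a subcube. The function
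$$t\mapsto e^{\kappa d}f(y+t/k_\xi)/f(y)$$
belongs to $\mathcal H(2,L,1)$ for some $L=L(d,\kappa)$, and the required intensity multiplier is at most $\lambda_\xi$. Use Theorem 1, or thinning if the multiplier is below one. The subcube then costs $O(\lambda_\xi^\alpha)$, with the logarithmic factor when $d=4$. The upper bound follows from $\sum_\xi k_\xi^d\lambda_\xi^\alpha=O(\lambda^\alpha)$.

For the lower bound, take $f_*(x)=e^{-(1+\kappa)\|x\|^2/4}$ and $\iota(x)=-x$. If $\epsilon\le h^2/K$, then $f_\sigma/f_*-1$ and its first two derivatives are $O(1/K)$, and they vanish near $0$. So $f_\sigma\in\mathcal G(d,\kappa)$ for a large constant $K$. Apply Lemma 5(a) with $s=2$ and $\rho=1$. $\square$

## VI. CONCLUSIONS

We determined how many density evaluations are needed for $N$ exact independent draws from smooth targets and from log-concave targets on the line. The algorithm makes each query with a probability set by a prior interval, and uses the floor of the density to lower that probability. The squeeze rate is optimal for smooth densities that may vanish. It is suboptimal by a power of $N$ when the density is bounded below or log-concave on the line. Our bounds leave a factor of $\log^{3/2}N$ at $s=d/2$, and we have not optimized the dependence of the constants on $d$. General log-concave targets in dimension two and higher are not covered.
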